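\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\seeapp}[1]{\noindent\textbf{Proof:}\ \ See Appendix~\ref{#1}.\hfill$\Box$\medskip}

\begin{document}
\title{\huge Optimal Coding for Random Projections\\ When the Similarity Level Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random projections have to be coded before the similarities of the data are known. Li, Mitzenmacher, and Shrivastava computed the estimation variances of four coding schemes and found that a bin width which suits one similarity level is poor at another. We determine the least possible price of serving all levels $\rho\in[0,r]$ with one code. Let $B=\frac12\log_2\frac1{1-r^2}$. With an average of $b$ bits per projection, \textbf{every} code and estimator inflates the variance of uncoded projections by a factor of at least $\max\{1,B/b\}$ somewhere in this range, and this factor is attained up to $1+o(1)$ as $r\to1$. For estimators that count \textbf{collisions} of $b$-bit codes, the optimal factor is $(1+o(1))(B\ln2)^2/(2(2^b-1))$. The four earlier estimators lose a factor exponential in $B$, and so does maximum likelihood after an ordinary quantizer of fixed depth. The general lower bound comes from a dimension-free inequality: the Fisher information of a code, integrated over all similarity levels, is at most its entropy. Finally, we show that the variance constant $7.6797$ of the window-and-offset scheme is optimal among all scalar collision schemes when $\rho\to1$ is known in advance.
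\end{abstract}

\section{Introduction}

Random projections are a standard way to compress high-dimensional data for search and learning. The projected values are real numbers, so they must be \textbf{coded} before they are stored. This paper asks how accurately similarities can be estimated from a given number of bits, when the coding scheme is free to be anything. Our starting point is the variance analysis of Li, Mitzenmacher, and Shrivastava~\cite{LMS14}.

Let $u,v\in\mathbb{R}^D$ be unit vectors with similarity $\rho=\langle u,v\rangle\ge0$. Multiplying both by one $D\times k$ matrix of independent standard normals gives $x,y\in\mathbb{R}^k$ with
\begin{align}
\begin{bmatrix}x_j\\y_j\end{bmatrix}\sim N\left(\begin{bmatrix}0\\0\end{bmatrix},\begin{bmatrix}1&\rho\\\rho&1\end{bmatrix}\right),\quad\text{independently for } j=1,\dots,k.
\end{align}
Write $\sigma=\|u-v\|=\sqrt{2(1-\rho)}$ and $\tau=\sqrt{2(1+\rho)}$. Then $Z_1=(x_j-y_j)/\sigma$ and $Z_2=(x_j+y_j)/\tau$ are independent standard normals. The score and the Fisher information of one uncoded projection are
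\begin{align}\label{eq_score}
S=\frac{1-Z_1^2}{\sigma^2}+\frac{Z_2^2-1}{\tau^2},\qquad
I(\rho)=\frac2{\sigma^4}+\frac2{\tau^4}=\frac{1+\rho^2}{(1-\rho^2)^2}.
\end{align}
Without coding, the best asymptotic variance is therefore $1/(kI(\rho))$~\cite{LHC06}.

One code has to serve all pairs in a dataset. We fix a range $0\le\rho\le r$ and measure a code and its estimator $\hat\rho$ by the \textbf{loss}
\begin{align}
\Loss=\sup_{0\le\rho\le r}\ kI(\rho)\,\E(\hat\rho-\rho)^2 ,
\end{align}
which is the largest factor by which coding inflates the mean squared error. The \emph{asymptotic loss} refers to $k\to\infty$ with $r$ fixed. Our lower bounds hold for the $\liminf$ and our upper bounds for the $\limsup$. The size of the range is measured by
\begin{align}
B(\rho)=\frac12\log_2\frac1{1-\rho^2},\qquad B=B(r).
\end{align}
Throughout the range, $2^{-B}\le\sigma\le\sqrt2$. We assume $B\ge2$. The letters $c,C$ denote positive absolute constants, and $\phi,\Phi$ are the standard normal density and distribution function.

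\subsection{Wrapped Quantization with Many Bin Widths}

Four schemes are analyzed in~\cite{LMS14}: uniform quantization $h_w=\lfloor x_j/w\rfloor$; the window-and-offset scheme $h_{w,q}=\lfloor(x_j+q_j)/w\rfloor$ of~\cite{DIIM04}; a 2-bit scheme $h_{w,2}$ with thresholds $0,\pm w$; and the sign $h_1$~\cite{Charikar02}. Here the offsets $q_j$ are independent, uniform on $(0,w)$, and shared by all data vectors. In each scheme, $\rho$ is estimated from the fraction of projections on which the two codes collide. As observed in~\cite[Section 3]{LMS14}, high similarities call for narrow bins and low similarities for wide ones.

Our schemes are built from the periodic quantizer of Boufounos~\cite{Boufounos12},
\begin{align}\label{eq_wrap}
g_{w,M}(x_j)=\left\lfloor\frac{x_j+q_j}{w}\right\rfloor \bmod M,\qquad M\ge2,
\end{align}
which we call \emph{wrapped quantization}. For $M=2^b$ it keeps the $b$ low-order bits of the bin index. We show that it retains almost all the Fisher information when $w\ll\sigma\ll Mw$. We then give different projections different widths, so that the bits are spread over all distance scales. The right way to spread them depends on the estimator.

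\subsection{Advantages over Existing Coding Schemes}

Our results are as follows.
\begin{enumerate}
\item Among \textbf{all} schemes that store $kb$ bits per vector, with all estimators allowed, the smallest asymptotic loss is $(1+O(\frac{\log B}{B}))\max\{1,B/b\}$. This is the main result (Theorem~\ref{thm_main}).
\item If each projection must be coded by itself into exactly $b$ bits, wrapped quantization attains this value up to a constant factor, and the factor tends to $1$ as $b$ grows (Theorem~\ref{thm_schemes}).
\item Among all \textbf{collision} estimators with $b$-bit codes, the smallest asymptotic loss is $(1+o(1))\frac{(B\ln2)^2}{2(2^b-1)}$ as $B\to\infty$, for each $b\ge1$ (Theorem~\ref{thm_collision}).
\item In contrast, the collision estimators of $h_w$ and $h_{w,q}$ have loss at least $c\,2^{B/2}$ for every $w$, even with unlimited bits. Codes made of $2^b$ intervals, such as $h_1$ and $h_{w,2}$, have loss at least $c\,2^{B-b}$ with any estimator (Theorem~\ref{thm_old}).
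\item If $\rho$ is known in advance and tends to $1$, no scalar collision scheme improves on the constant $7.6797$ computed for $h_{w,q}$ in~\cite{LMS14} (Theorem~\ref{thm_known}).
\end{enumerate}

The estimators of~\cite{LMS14} were later improved by maximum likelihood, for two bits in~\cite{LMS16} and for $b$ bits in~\cite{LMSl16}. The latter paper also studies trading bit depth against the number of projections. Both use interval codes, so item 4 applies to them at each fixed depth, and item 1 gives the limit of any such trade. Boufounos, Rane, and Mansour~\cite{BRM} analyzed periodic quantizers as embeddings that preserve a chosen range of distances. Using a separate sketch for each distance scale goes back to Kushilevitz, Ostrovsky, and Rabani~\cite{KOR00}. Neither of these two ideas is ours. What we add is the Fisher information analysis and the allocations of widths that reach the optimal constants.

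The closest lower bounds are those of Hadar, Liu, Polyanskiy, and Shayevitz~\cite{HLPS19}. For $m$ bits of communication, they show that the minimax \emph{unweighted} squared error is $(1+o(1))/(2m\ln2)$. Near a known $\rho$ they place it between $(1-\rho)^2$ and $(1-\rho^2)^2$ times that amount. They also note that two-way communication achieves the latter value without knowing $\rho$. These bounds give no growth of the loss with $B$, whereas we show that a stored code must lose a factor of order $B$. A logarithmic dependence on the range is familiar from streaming lower bounds~\cite{KNW10,JW13}, with unspecified constants. To our knowledge, the sharp constant and the inequality behind it (Lemma~\ref{lem_budget}) are new.

\subsection{Organization}

Section~\ref{sec_budget} gives the lower bound for arbitrary codes. Section~\ref{sec_wrap} analyzes wrapped quantization and deduces the main theorem. Section~\ref{sec_collision} treats collision estimators, and Section~\ref{sec_compare} makes the comparison with earlier schemes. Section~\ref{sec_future} lists open problems and Section~\ref{sec_conclusion} concludes. The longer proofs are in the appendices.

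\section{The Information Budget of an Arbitrary Coding Scheme}\label{sec_budget}

In this section a code is any measurable function $U$ of the whole vector $x\in\mathbb{R}^k$ with finitely many values. It may depend on a random seed that is independent of $(x,y)$. The estimator sees $U$, the seed, and the \emph{uncoded} vector $y$, which only makes the lower bounds stronger. Let $I_U(\rho)$ be the Fisher information of these observations. Let $H_\rho(U|y)$ be the conditional entropy of $U$ given $y$ and the seed, in bits.

The ratio $I_U/I$ is the number of uncoded projections that the code is worth at similarity $\rho$. The next lemma says that each of them costs one bit per unit of $B(\rho)$.

\begin{lemma}\label{lem_budget}
For every $k$, every code $U$, and every $0\le\rho_0<1$,
\begin{align}\label{eq_budget}
\int_{\rho_0}^1\frac{I_U(\rho)}{I(\rho)}\,B'(\rho)\,d\rho\ \le\ \int_{\rho_0}^1 I_U(\rho)\,\rho\log_2\frac1\rho\,d\rho\ \le\ H_{\rho_0}(U|y).
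\end{align}
\end{lemma}
\seeapp{app_budget}

This yields a finite-sample bound, with no assumption on the bias of the estimator.

\begin{theorem}\label{thm_lower}
Suppose $\E(\hat\rho-\rho)^2\le1/(nI(\rho))$ for all $\rho\in[\rho_0,r]$, where $n>0$. Put $\Delta=B(r)-B(\rho_0)$. Then
\begin{align}\label{eq_lower}
\min\{H_{\rho_0}(U|y),\ k\Delta\}\ \ge\ (n-3\sqrt n)\Delta-7\sqrt n .
\end{align}
In particular, an $m$-bit code with this accuracy on $[0,r]$ satisfies
\begin{align}\label{eq_bits}
m\ \ge\ (n-3\sqrt n)B-7\sqrt n .
\end{align}
The bound (\ref{eq_bits}) also holds for any randomized $m$-bit sketch of $u$, based on projections or not, that has this accuracy in arbitrarily high dimension for all unit vectors with $\langle u,v\rangle\in[0,r]$.
\end{theorem}
\seeapp{app_lower}

\section{Analysis of Wrapped Quantization for Similarity Estimation}\label{sec_wrap}

Given $x_j-y_j=wt$, the two codes (\ref{eq_wrap}) collide with probability $\max\{0,1-\dist(t,M\mathbb{Z})\}$. Expand this periodic function in a Fourier series and average over $t\sim N(0,\sigma^2/w^2)$. The collision probability is then $p_M(\sigma/w)$, where
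\begin{align}\label{eq_p}
p_M(z)=\frac1M+\frac2M\sum_{i=1}^\infty\left(\frac{\sin(\pi i/M)}{\pi i/M}\right)^2e^{-2\pi^2i^2z^2/M^2}.
\end{align}
For $M=2$ this formula appears in~\cite{BRM}. The function $p_M$ decreases from $1$ to $1/M$, and
\begin{align}\label{eq_pfacts}
1-p_M(z)\le z,\qquad p_M(z)-\frac1M\le\frac1z,\qquad
\frac{\partial}{\partial\rho}\,p_M(\sigma/w)=\frac{\kappa_M(\sigma/w)}{\sigma^2},
\end{align}
where $\kappa_M(z)=-zp_M'(z)>0$. The first bound holds because $\E|t|\le z$. For the second, bound the squared factors in (\ref{eq_p}) by $1$ and the sum by an integral.

We define the \emph{efficiency} of a scalar code as the Fisher information in one pair of coded values, divided by $I(\rho)$.

\begin{lemma}\label{lem_eff}
The efficiency $e_{w,M}$ of wrapped quantization satisfies
\begin{align}\label{eq_eff}
e_{w,M}(\rho)\ \ge\ 1-240\left[\Big(\frac w\sigma\Big)^2+\Big(\frac\sigma{Mw}\Big)^2\right].
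\end{align}
Moreover, $e_{w,2}(\rho)\ge1/26$ whenever $1/3\le\sigma/w\le2/3$.
\end{lemma}
\seeapp{app_eff}

Lemma~\ref{lem_eff} suggests a design. About $B$ binary digits of $x_j$ matter over the whole range, but at any one similarity only the digits of size near $\sigma$ matter. We arrange the digit positions in a cycle, keep $b$ consecutive ones, and rotate this window from one projection to the next. Every scale is then covered by about a $b/B$ fraction of the projections.

\begin{theorem}\label{thm_schemes}
Wrapped quantization gives schemes with the following guarantees.
\begin{enumerate}
\item[(a)] With one bit per projection, the asymptotic loss is at most $26(B+2)$.
\item[(b)] With $b>12$ bits per projection, it is at most $\dfrac{\max\{b,\ B+\log_2b+14\}}{b-12}$.
\item[(c)] As $n\to\infty$, at most $71n$ projections and $n(B+80)$ bits in total give $\E(\hat\rho-\rho)^2\le\frac{1+o(1)}{nI(\rho)}$ uniformly on $[0,r]$.
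\end{enumerate}
In all three cases both vectors are coded, by the same rule.
\end{theorem}
\seeapp{app_schemes}

By (\ref{eq_bits}) and part (c), matching the accuracy of one uncoded projection costs between $B$ and $B+80$ bits asymptotically. We have not optimized the additive constants. Combining the two theorems gives the main result.

\begin{theorem}\label{thm_main}
Let $b\ge1$ be an integer. The smallest asymptotic loss $\Loss^*$, over all codes with $kb$ bits per vector and all estimators, satisfies
\begin{align}
\max\left\{1,\frac Bb\right\}\ \le\ \Loss^*\ \le\ \left(1+\frac{C\log B}{B}\right)\max\left\{1,\frac Bb\right\}.
\end{align}
\end{theorem}
\noindent\textbf{Proof:}\ \ Apply (\ref{eq_lower}) with $\rho_0=0$ and $n=k/\Loss$. Its left side is at most $k\min\{b,B\}$, so $\limsup n/k\le\min\{1,b/B\}$. This is the lower bound.

If $b\le B/71$, use Theorem~\ref{thm_schemes}(c) with $n=\lfloor kb/(B+80)\rfloor$. It needs at most $k$ projections and has asymptotic loss at most $(B+80)/b$. If $b>\max\{B/71,24\}$, part (b) gives $(1+O(\frac{\log b}b))\max\{1,B/b\}$, and $\frac{\log b}{b}=O(\frac{\log B}B)$. In the remaining case $B$ is bounded and part (a) suffices.\hfill$\Box$\medskip

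\noindent\textbf{Remark:}\ Apart from a lower-order correction, the scheme in part (c) simply quantizes fewer projections more finely. Theorem~\ref{thm_lower} shows that no vector quantizer or other sketch can improve on it, even in the leading constant. Parts (a) and (b) show that a small fixed alphabet costs only a constant factor.

\section{The Optimal Collision Estimator}\label{sec_collision}

Collision counts are inner products of one-hot vectors, which is why~\cite{LMS14} uses them for linear classifiers. We now optimize over this whole class. Projection $j$ is coded by any measurable function $h_j$ on $\mathbb{R}$, the same for both vectors. These functions may be random, independently of each other and of the data. Let $P_j(\rho)=\Prob(h_j(x_j)=h_j(y_j))$ and $P=\frac1k\sum_jP_j$. The estimator applies $P^{-1}$ to the observed fraction of collisions. As in~\cite{LMS14}, we assess it by its delta-method variance $V/k$, where
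\begin{align}\label{eq_V}
V(\rho)=\frac{\frac1k\sum_jP_j(1-P_j)}{P'(\rho)^2},
\end{align}
with $V=\infty$ if $P'=0$. Accordingly, the loss of a collision estimator means $\sup_{[0,r]}I(\rho)V(\rho)$. The factors $V_w,V_{w,q},V_{w,2},V_1$ of~\cite{LMS14} are special cases of (\ref{eq_V}).

\begin{theorem}\label{thm_collision}
Let $M=2^b$. If every $h_j$ takes at most $M$ values, then
\begin{align}\label{eq_coll}
\sup_{0\le\rho\le r}I(\rho)V(\rho)\ \ge\ \frac{(B\ln2)^2}{2(M-1)}.
\end{align}
For each fixed $M$ and large $B$, there are explicit widths $w_1,\dots,w_k$ for which $h_j=g_{w_j,M}$ attains this bound, as $k\to\infty$, up to a factor $1+O_M(B^{-1/2})$.
\end{theorem}
\seeapp{app_collision}

The widths are not equally spaced on a logarithmic scale. Their density in $\ln w$ falls linearly to zero at the narrow end. The reason is that bins much narrower than $\sigma$ collide at random and add noise to the count, while bins much wider than $\sigma$ almost always collide and add very little.

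\section{Comparisons with $h_w$, $h_{w,q}$, $h_{w,2}$, and $h_1$}\label{sec_compare}

With a single bit per projection, the schemes above have loss $O(B)$ by likelihood and $O(B^2)$ by counting collisions. The next theorem shows that the wrapping and the variety of widths are both needed.

\begin{theorem}\label{thm_old}
\begin{enumerate}
\item[(a)] Suppose each projection is coded by a partition of $\mathbb{R}$ into at most $2^b$ intervals, which may be random and depend on $j$. Then every estimator has asymptotic loss at least $c\,2^{B-b}$.
\item[(b)] For any single width $w$, the collision estimators of $h_w$, $h_{w,q}$, and $g_{w,M}$ (any $M$) have loss at least $c\,2^{B/2}$.
\end{enumerate}
\end{theorem}
\seeapp{app_old}

Part (a) covers $h_1$, $h_{w,2}$, the truncated versions of $h_w$ and $h_{w,q}$, and the likelihood estimators of~\cite{LMS16,LMSl16}.\medskip

\textbf{What if the similarity level is known?} By~\cite[Theorem 2]{LMS14}, the ratio $V_{w,q}/(1-\rho)^2$ depends only on $w/\sigma$. Call its minimum $v_*$. That paper evaluates it numerically as $7.6797$, attained at $w/\sigma=1.6476$. This minimum over one parameter turns out to be the minimum over all partitions of the line.

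\begin{theorem}\label{thm_known}
Let $V^*(\rho)$ be the infimum of (\ref{eq_V}) over all scalar codes with finite or countable alphabets, chosen with knowledge of $\rho$. Then
\begin{align}
\lim_{\rho\to1}\frac{V^*(\rho)}{(1-\rho)^2}=v_* .
\end{align}
\end{theorem}
\seeapp{app_known}

Thus, for collision estimators at high similarity, the only first-order gain available over $h_{w,q}$ lies in handling an unknown $\rho$. Theorem~\ref{thm_collision} gives the best way to do so for each alphabet size.

\section{Future Work}\label{sec_future}

When each projection is coded separately into a fixed small number of bits and the estimator is unrestricted, we determine the optimal loss only up to a constant factor. The exact constant is open even for $b=1$. Our upper bounds are also aimed at ranges that reach high similarities, such as near-duplicates. We claim no numerical gain over $h_{w,2}$ on moderate ranges, where the best mixture of widths remains to be computed and tested on data.

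\section{Conclusion}\label{sec_conclusion}

A code for random projections has a fixed budget of Fisher information to distribute over similarity levels, and that budget is its entropy. This determines the optimal variance for a given storage cost, including the leading constant, as the range of similarities grows. Wrapped quantization with many bin widths attains the optimum. With a different allocation of widths it is also optimal among collision estimators. At a fixed number of bits per projection, it replaces the exponential dependence on $B$ of the earlier schemes by a linear or quadratic one.

\appendix

\section{Proof of Lemma~\ref{lem_budget}}\label{app_budget}

Put $\rho=e^{-t}$. The first inequality holds pointwise, since $B'/I=\rho\tanh(t)/\ln2$ and $\tanh t\le t$. For the second, both sides are averages over the seed, so we may fix the seed. We use entropy calculus along the Ornstein--Uhlenbeck semigroup~\cite{BGL14} together with the Gaussian case of the Li--Yau--Hamilton Hessian bound~\cite{Hamilton93}. Both are derived below.

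Let $\gamma$ be the standard normal measure on $\mathbb{R}^k$. For each value $a$ of $U$ with positive probability, define
\[
F(t,y)=\Prob(U=a\mid y)=\Prob\big(U(\rho y+\sqrt{1-\rho^2}\,z)=a\big),\quad z\sim\gamma,\qquad f=\ln F.
\]
Sums below run over $a$. We have $0<F\le1$ and $\partial_tF=\mathcal{A}F$, where $\mathcal{A}=\sum_i(\partial_{y_i}^2-y_i\partial_{y_i})$ satisfies $\int g\,\mathcal{A}F\,d\gamma=-\int\nabla g\cdot\nabla F\,d\gamma$.

\emph{Regularity.} Let $t$ range over a compact subset of $(0,\infty)$. Restricting the integral defining $F$ to a bounded part of $\{U=a\}$ gives $\ln(1/F)=O(1+\|y\|^2)$. Also $\E[e^{\|z\|^2/4}\mid U=a,y]\le2^{k/2}/F$. By Markov's inequality, all conditional moments of $z$ grow at most polynomially in $y$. Any derivative of $F$ in $(t,y)$, divided by $F$, is the conditional expectation of a polynomial in $(y,z)$, so it too grows at most polynomially. This justifies all differentiations and integrations by parts below.

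\emph{Hessian bound.} Up to a term independent of $y$,
\[
f+\frac{\rho^2\|y\|^2}{2(1-\rho^2)}=\ln\int_{\{U=a\}}\exp\left(\frac{2\rho\,x\cdot y-\|x\|^2}{2(1-\rho^2)}\right)dx .
\]
The right side is a log-Laplace transform and hence convex in $y$. Every eigenvalue of $\nabla^2f$ is therefore at least $-\rho^2/(1-\rho^2)=-1/(e^{2t}-1)\ge-1/(2t)$.

\emph{Two derivatives of the entropy.} Define
\[
H(t)=-\sum\int F\ln F\,d\gamma,\qquad J(t)=\sum\int F\|\nabla f\|^2d\gamma,\qquad K(t)=\sum\int\frac{(\mathcal{A}F)^2}{F}\,d\gamma .
\]
Then $H(t)=H_\rho(U|y)\ln2$. The law of $y$ does not depend on $\rho$, so $K(t)=\rho^2I_U(\rho)$. Integration by parts gives $H'=J$. Since $\partial_tf=\mathcal{A}F/F$, it also gives
\begin{align*}
J'&=\sum\int\left(\mathcal{A}F\,\|\nabla f\|^2+2\nabla F\cdot\nabla\frac{\mathcal{A}F}{F}\right)d\gamma\\
&=-2\sum\int F\,(\nabla f)^{\top}(\nabla^2f)\nabla f\,d\gamma-2K\ \le\ \frac Jt-2K .
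\end{align*}
Equivalently, $tK\le J-\frac12(tJ)'$. As $H,J\ge0$, for $0<\epsilon<T$ we get
\[
\int_\epsilon^TtK(t)\,dt\le H(T)+\tfrac12\epsilon J(\epsilon).
\]
Now $\int_0^TJ\,dt\le H(T)<\infty$, so $\epsilon J(\epsilon)\to0$ along some sequence $\epsilon\to0$. Hence $\int_0^TtK\,dt\le H(T)$. Taking $T=\ln(1/\rho_0)$ and changing variables proves (\ref{eq_budget}) for $\rho_0>0$. For $\rho_0=0$, let $T\to\infty$ and use $H_\rho(U|y)\le H_0(U|y)$, which holds because $H_0(U|y)$ is the entropy of $U$.

\section{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

We use the information inequality for biased estimators, in the manner of Hodges and Lehmann~\cite{HL51}. Clip $\hat\rho$ to $[0,r]$, which does not increase the error. The bias $\eta(\rho)=\E\hat\rho-\rho$ is then smooth, and $|\eta|\le(nI)^{-1/2}$ on $[\rho_0,r]$. Let $S_U$ be the score of the observations and let $e=I_U/I$. By Cauchy--Schwarz,
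\[
1+\eta'=\E[(\hat\rho-\rho)S_U]\le\sqrt{e/n}\le\tfrac12(1+e/n),
\]
so $e\ge n(1+2\eta')$. Let $\beta(\rho)=B(\rho)\ln2$. Direct calculation gives
\[
\beta'=\frac\rho{1-\rho^2}\le\sqrt{I/2},\qquad\beta''=I,\qquad\sqrt I\le\sqrt2\,\beta'+\frac1{1+\rho},
\]
where the last bound uses $\sqrt{1+\rho^2}\le\sqrt2\rho+1-\rho$. Therefore
\[
\int_{\rho_0}^r\eta'\beta'\,d\rho=\big[\eta\beta'\big]_{\rho_0}^r-\int_{\rho_0}^r\eta I\,d\rho\ \ge\ -\frac{\sqrt2+\sqrt2\,\Delta\ln2+\ln2}{\sqrt n}.
\]
It follows that
\[
\int_{\rho_0}^reB'\,d\rho\ \ge\ (n-2\sqrt{2n})\Delta-2\Big(1+\frac{\sqrt2}{\ln2}\Big)\sqrt n\ \ge\ (n-3\sqrt n)\Delta-7\sqrt n .
\]
The left side is at most $H_{\rho_0}(U|y)$ by Lemma~\ref{lem_budget}. It is at most $k\Delta$ because coding cannot increase Fisher information, so that $e\le k$. This proves (\ref{eq_lower}) and (\ref{eq_bits}).

For a general sketch in dimension $D$, take $k=D$ and run it on $u=x/\|x\|$ and $v=y/\|y\|$, again clipping the output. This is a code in the sense of Section~\ref{sec_budget}. Fix $0<\rho_0<r_1<r$ and $n_1<n$. As $D\to\infty$, $\langle u,v\rangle\to\rho$ in mean square, uniformly for $\rho\in[\rho_0,r_1]$. In particular $\langle u,v\rangle\in[0,r]$ with probability tending to $1$. The estimator is bounded and $1/I$ is continuous, so for large $D$ we have $\E(\hat\rho-\rho)^2\le1/(n_1I(\rho))$ on $[\rho_0,r_1]$. Apply (\ref{eq_lower}), and let $\rho_0\to0$, $r_1\to r$, and $n_1\to n$.

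\section{Proof of Lemma~\ref{lem_eff}}\label{app_eff}

We drop the index $j$ and write $\|\cdot\|_2$ for the root mean square. The score of the coded pair is the conditional expectation of $S$ given that pair. Hence
\begin{align}\label{eq_proj}
(1-e_{w,M})I\le\|S-T\|_2^2\quad\text{for every function $T$ of the coded pair.}
\end{align}
We may assume $2w\le\sigma$, since otherwise (\ref{eq_eff}) is trivial. Let $\tilde x=w\lfloor(x+q)/w\rfloor$ and define $\tilde y$ likewise. They lie within $w$ of $x$ and $y$, and the codes determine them modulo $Mw$. So the following are functions of the coded pair:
\[
G_1=\frac{\dist(\tilde x-\tilde y,Mw\mathbb{Z})}\sigma,\qquad G_2=\frac{\dist(\tilde x+\tilde y,Mw\mathbb{Z})}\tau,\qquad T=\frac{1-G_1^2}{\sigma^2}+\frac{G_2^2-1}{\tau^2}.
\]
Let $G=\dist(x-y,Mw\mathbb{Z})/\sigma$. Then $|G_1-G|\le2w/\sigma\le1$. Also $G\le|Z_1|$, with equality if $|Z_1|\le Mw/(2\sigma)$. Thus
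\[
|G_1^2-G^2|\le\frac{2w}\sigma(2|Z_1|+1),\qquad0\le Z_1^2-G^2\le\frac{2\sigma}{Mw}|Z_1|^3 .
\]
Since $\E Z_1^6=15$, we obtain $\|Z_1^2-G_1^2\|_2\le\epsilon$, where $\epsilon=6w/\sigma+2\sqrt{15}\,\sigma/(Mw)$. The same argument with $\tau\ge\sigma$ in place of $\sigma$ gives $\|Z_2^2-G_2^2\|_2/\tau^2\le\epsilon/\sigma^2$. Therefore $\|S-T\|_2^2\le4\epsilon^2/\sigma^4\le2\epsilon^2I$. Finally $2\epsilon^2\le144(w/\sigma)^2+240(\sigma/(Mw))^2$, and (\ref{eq_eff}) follows from (\ref{eq_proj}).

For $M=2$, let $z=\sigma/w$. By (\ref{eq_pfacts}) and $I\le4/\sigma^4$, the collision indicator alone has Fisher information at least $4\kappa_2(z)^2/\sigma^4\ge\kappa_2(z)^2I$. The first term of the series (\ref{eq_p}) gives $\kappa_2(z)\ge4z^2e^{-\pi^2z^2/2}$. This last function is unimodal and exceeds $0.198$ at both $z=1/3$ and $z=2/3$. As $0.198^2>1/26$, the second claim follows.

\section{Proof of Theorem~\ref{thm_schemes}}\label{app_schemes}

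\textbf{The estimator.} Each scheme below splits its $k$ projections into finitely many types, with limiting proportions $\pi_i>0$. Let $\bar I(\rho)>0$ be the average Fisher information per projection. We first show that the classical one-step estimator~\cite[Section 5.7]{vdV98} has mean squared error $(1+o(1))/(k\bar I(\rho))$, uniformly on $[0,r]$.

Let $\mu_{ia}(\rho)$ be the probability that a projection of type $i$ gives the coded pair $a$, and let $\hat\mu_{ia}$ be the observed frequency. Each $\mu_{ia}$ is smooth on $(-1,1)$, and is either always positive or identically zero. We discard the zero ones. Choose one wrapped code used by one type. Invert its collision frequency through (\ref{eq_p}), clipping so that the result $\tilde\rho$ lies in $[0,r]$. The inverse is Lipschitz by (\ref{eq_pfacts}), so $\E(\tilde\rho-\rho)^4=O(k^{-2})$. Set
\[
\hat\rho=\tilde\rho+\lambda(\tilde\rho)\cdot\big(\hat\mu-\mu(\tilde\rho)\big),\qquad\lambda_{ia}=\frac{\pi_i\,\mu_{ia}'}{\bar I\,\mu_{ia}} .
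\]
The vector $\lambda$ is smooth on $[0,r]$ and $\lambda\cdot\mu'=1$. Taylor's theorem gives
\[
\hat\rho-\rho=\lambda(\rho)\cdot\big(\hat\mu-\mu(\rho)\big)+O\big(|\tilde\rho-\rho|\,\|\hat\mu-\mu(\rho)\|+|\tilde\rho-\rho|^2\big).
\]
The first term has mean zero and variance $(1+o(1))/(k\bar I)$. The remainder has root mean square $O(1/k)$. Both estimates are uniform on $[0,r]$. It remains to bound the efficiencies of the schemes.\medskip

\noindent\textbf{Part (a).} Let $K=\lceil B\rceil$. Every $\sigma$ in our range lies in an interval $[2^{-i},2^{1-i}]$ with $0\le i\le K$. On that interval, the 1-bit code of width $3\cdot2^{-i}$ has efficiency at least $1/26$ by Lemma~\ref{lem_eff}. Use these $K+1\le B+2$ codes in equal proportions.\medskip

\noindent\textbf{Part (b).} Put
\[
s=5+\lceil\tfrac12\log_2b\rceil,\qquad N=K+1+2s\le B+\log_2b+14,\qquad\ell_i=2^{1+s-i}\quad(0\le i\le N).
\]
Then $\ell_N/\sigma\le2^{-s}$ and $\sigma/\ell_0\le2^{-s}$ throughout the range. By \emph{keeping digits} $i+1,\dots,j$ we mean storing the wrapped code with width $\ell_j$ and $M=2^{j-i}$. It has period $Mw=\ell_i$ and takes $j-i$ bits.

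If $b>N$, keep all $N$ digits of every projection. Since $240<4^4$, the efficiency is at least $1-2\cdot4^{4-s}\ge1-\frac1{2b}$, which suffices.

If $b\le N$, use $N$ types in equal proportions, one for each cyclic window of $b$ consecutive elements of $\{1,\dots,N\}$. A window that passes from $N$ to $1$ is stored as two blocks. Their joint information is at least that of either block. Given $\sigma$, choose $\nu\in\{1,\dots,N\}$ with $\ell_\nu\le\sigma\le\ell_{\nu-1}$. For each $l=1,\dots,b$, exactly one type has $\nu$ in position $l$ of its window. Its block containing $\nu$ has $i=\max\{0,\nu-l\}$ and $j=\min\{N,\nu+b-l\}$. Hence
\[
\ell_j/\sigma\le\max\{2^{-s},2^{l-b}\},\qquad\sigma/\ell_i\le\max\{2^{-s},2^{1-l}\}.
\]
By (\ref{eq_eff}), and because efficiencies are nonnegative, this type falls short of efficiency $1$ by at most
\[
\min\{1,4^{4+l-b}\}+\min\{1,4^{5-l}\}+2\cdot4^{4-s}.
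\]
The sum over $l$ is at most $\frac{16}3+\frac{16}3+\frac12<12$. So the average efficiency is at least $(b-12)/N$.\medskip

\noindent\textbf{Part (c).} Code $n$ projections with $w=2^{-K-4}$ and $M=2^{K+9}$. For $\sigma\in[2^{-i},2^{1-i}]$, each has efficiency at least $1-4^{i-K}-4^{-i}$ by (\ref{eq_eff}). For each $0\le i\le K$, add $\lceil26n(4^{i-K}+4^{-i})\rceil$ further projections with the 1-bit code of width $3\cdot2^{-i}$. The total information is now at least $nI(\rho)$ on all of $[0,r]$. The number of added projections is at most $26\cdot\frac83n+K+1$, which is at most $70n$ for large $n$. The total storage is at most $n(K+9)+70n\le n(B+80)$ bits.

\section{Proof of Theorem~\ref{thm_collision}}\label{app_collision}

Write $\beta=B\ln2$ and $\alpha=1-1/M$.\medskip

\noindent\textbf{Lower bound.} Expanding the indicator of each cell of $h_j$ in Hermite polynomials shows that $P_j$ is a power series in $\rho$ with nonnegative coefficients. Its constant term is the expected sum of the squared cell probabilities, which is at least $1/M$. Hence $P'\ge0$, $P_j\ge1/M$, and $V\ge(1-P)/(MP'^2)$. If $IV\le\Loss<\infty$ on $[0,r]$, then by (\ref{eq_score}),
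\[
\frac{P'}{\sqrt{1-P}}\ \ge\ \sqrt{\frac I{M\Loss}}\ \ge\ \frac1{(1-\rho)\sqrt{2M\Loss}} .
\]
Integrate over $[0,r]$. The left side gives at most $2\sqrt\alpha$, and $\ln\frac1{1-r}\ge2\beta$. Therefore $\Loss\ge\beta^2/(2M\alpha)$, which is (\ref{eq_coll}).\medskip

\noindent\textbf{Upper bound.} Implied constants may depend on $M$. Let $a=\sqrt\beta$ be large, and define
\[
\omega(s)=(\beta+a-s)\,(1+\mathbf{1}\{s\le2a\})\quad\text{for }-a\le s\le\beta+a,
\]
with $\omega=0$ elsewhere. Its integral is $W=\frac12\beta^2(1+O(1/a))$. Take $w_j=e^{-s_j}$, where $s_j$ is the $j/k$ quantile of the density $\omega/W$.

Let $\theta=\ln(1/\sigma)\in[-1,\beta]$ and $d=\beta+a-\theta\ge a$. By (\ref{eq_pfacts}), as $k\to\infty$ we have $V\to\sigma^4WX/Y^2$ uniformly on $[0,r]$, where
\[
X=\int p_M(e^\xi)\big(1-p_M(e^\xi)\big)\,\omega(\theta+\xi)\,d\xi,\qquad Y=\int\kappa_M(e^\xi)\,\omega(\theta+\xi)\,d\xi .
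\]

We first bound $X$. By (\ref{eq_pfacts}), $p_M(e^\xi)(1-p_M(e^\xi))\le\frac\alpha M\mathbf{1}\{\xi>0\}+e^{-|\xi|}$. Also $\omega(\theta+\xi)\le2(d+|\xi|)$. Thus $X\le\frac\alpha M\int_\theta^\infty\omega+O(d)$. If $\theta\ge2a$, this integral equals $d^2/2$. Otherwise it is at most $d^2/2+3ad$, and $d\ge a^2-a$. In both cases
\[
X\le\frac{\alpha d^2}{2M}\,(1+O(1/a)).
\]

Next we bound $Y$. The measure $\kappa_M(e^\xi)\,d\xi$ has total mass $\alpha$. By (\ref{eq_pfacts}), it gives mass at most $2e^{-t}$ to $\{|\xi|>t\}$. Let $\chi=2$ if $\theta\le a$, and $\chi=1$ otherwise. For $|\xi|\le a-1$ we have $\omega(\theta+\xi)\ge\chi(d-\xi)$. Hence
\[
Y\ge\chi\big(\alpha d-2de^{1-a}-2\big)\ge\chi\alpha d\,(1-O(1/a)).
\]

Finally, $\sigma^4I=2(1+\sigma^4/\tau^4)\le2\chi^2(1+e^{-4a})$. Multiplying the estimates, we find that uniformly on $[0,r]$,
\[
\lim_{k\to\infty}IV\ \le\ 2\chi^2\cdot\frac{\beta^2}2\cdot\frac{\alpha d^2}{2M}\cdot\frac{1+O(1/a)}{\chi^2\alpha^2d^2}=\frac{\beta^2}{2(M-1)}\,(1+O(1/a)).
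\]

\section{Proof of Theorem~\ref{thm_old}}\label{app_old}

\textbf{Part (a).} Choose $\rho_0$ with $B(\rho_0)=B-1$. Then $\rho_0\ge\sqrt3/2$ and $\sqrt{1-\rho_0^2}=2^{1-B}$. Given the seed, $U$ is almost surely determined by at most $k2^b$ indicators $\mathbf{1}\{x_j>t\}$. Let $H_2$ be the binary entropy function. Given $y$, each indicator has conditional entropy
\[
\int H_2\Big(\Phi\Big(\frac{\rho_0z-t}{2^{1-B}}\Big)\Big)\phi(z)\,dz\ \le\ \frac{2^{1-B}\phi(0)}{\rho_0}\int_{\mathbb{R}}H_2(\Phi(z))\,dz\ \le\ C2^{-B}.
\]
Apply (\ref{eq_lower}) with $\Delta=1$ and $n=k/\Loss$. It gives $n-10\sqrt n\le Ck2^{b-B}$, and the claim follows as $k\to\infty$.\medskip

\noindent\textbf{Part (b).} Here $V=P(1-P)/P'^2$. If $IV\le\Loss$ on $[0,r]$, then for $0\le\rho_1<\rho_2\le r$,
\[
\frac1{\sqrt2}\ln\frac{1-\rho_1}{1-\rho_2}\le\int_{\rho_1}^{\rho_2}\sqrt I\,d\rho\le\sqrt\Loss\int_{P(\rho_1)}^{P(\rho_2)}\frac{dp}{\sqrt{p(1-p)}}\le4\sqrt{\Loss\,\big(P(\rho_2)-P(\rho_1)\big)} .
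\]
The last step bounds the integrand by $p^{-1/2}+(1-p)^{-1/2}$. So $P$ increases by at least $c/\Loss$ on each of the intervals $[0,1/2]$ and $[2r-1,r]$.

On the first interval the increase is at most $w$. Indeed, $\sigma=1$ at $\rho=1/2$. For $h_w$ and $h_{w,q}$ we have $P(1/2)\le\Prob(|x_j-y_j|<w)\le w$, and for $g_{w,M}$ we use the second bound in (\ref{eq_pfacts}).

For the second interval, note that the codes can differ only if a bin boundary lies within $|x_j-y_j|/2$ of the midpoint $(x_j+y_j)/2$. The midpoint is independent of $x_j-y_j$. Its density is unimodal and at most $1$, so the sum of the density over any grid of spacing $w$ is at most $1+1/w$. Hence $1-P\le\sigma(1+1/w)$. At $\rho=2r-1$ we have $\sigma\le2^{1-B}$. Altogether,
\[
c/\Loss\ \le\ \min\{w,\ 2^{1-B}(1+1/w)\}\ \le\ 4\cdot2^{-B/2}.
\]

\section{Proof of Theorem~\ref{thm_known}}\label{app_known}

The scheme $h_{w,q}$ gives the upper bound. For the lower bound it is enough to treat a single random code $h$. Indeed, if $0\le P_j'\le\sqrt{P_j(1-P_j)/V_0}$ for all $j$, then $V\ge V_0$ by Cauchy--Schwarz.

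Put $Q=1-P$ and $\Gamma=\sigma^2P'\ge0$, so that $V/(1-\rho)^2=4Q(1-Q)/\Gamma^2$. We must show that, along any sequence of codes with $0<Q<1$ and $\sigma\to0$,
\begin{align}\label{eq_goal}
\limsup\frac{\Gamma}{\sqrt{Q(1-Q)}}\le\frac2{\sqrt{v_*}} .
\end{align}
We have $P'=\E[S\mathbf{1}\{h(x)=h(y)\}]=-\E[S\mathbf{1}\{h(x)\ne h(y)\}]$. The fourth moment of $\sigma^2S$ is bounded, so H\"older's inequality gives $\Gamma\le C\min\{Q,1-Q\}^{3/4}$. The ratio in (\ref{eq_goal}) thus tends to zero if $Q\to0$ or $Q\to1$. Passing to a subsequence, we may assume $Q\to Q_\infty\in(0,1)$.

Let $\bar x=(x+y)/2$, which is independent of $Z_1$. For $t\ge0$, define
\[
f(t)=\Prob\big(h(\bar x-\sigma t/2)\ne h(\bar x+\sigma t/2)\big),\qquad F(t)=\int_0^tf(s)\,ds .
\]
Then $Q=\E f(|Z_1|)$, and $\Gamma=\E[(Z_1^2-1)f(|Z_1|)]+O(\sigma^2)$ by (\ref{eq_score}). Integrating by parts,
\begin{align}\label{eq_QG}
Q=2\int_0^\infty t\phi(t)F(t)\,dt,\qquad\Gamma=2\int_0^\infty(t^3-3t)\phi(t)F(t)\,dt+O(\sigma^2).
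\end{align}

If the codes at the two ends of an interval differ, then at least one of them differs from the code at any given interior point. Shifting $\bar x$ by $\delta$ changes its law by at most $|\delta|$ in total variation, because its variance is at least $1/2$. Hence, for $0\le s\le t$,
\[
f(t)\le f(s)+f(t-s)+\sigma t/2 .
\]
Integrating in $s$ gives $tf(t)\le2F(t)+\sigma t^2/2$. That is, $(F(t)/t^2)'\le\sigma/(2t)$ almost everywhere. The functions $F$ are $1$-Lipschitz and vanish at $0$, so a subsequence converges locally uniformly. The limit $F_\infty$ is $1$-Lipschitz, and $F_\infty(t)/t^2$ is nonincreasing. By dominated convergence, (\ref{eq_QG}) passes to the limit. Write $\Gamma_\infty$ for the limit of $\Gamma$.

For $h_{w,q}$ with $w=a\sigma$ we have $f(t)=\min\{t/a,1\}$. Denote the corresponding quantities by $F_a,Q_a,\Gamma_a$. They satisfy (\ref{eq_QG}) with no error term, since the chance of a collision does not depend on $\bar x$. As $a$ runs over $(0,\infty)$, $Q_a$ takes every value in $(0,1)$. Choose $a$ with $Q_a=Q_\infty$, and let $G=F_\infty-F_a$. Then
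\begin{align}\label{eq_zero}
\int_0^\infty t\phi(t)G(t)\,dt=0 .
\end{align}
On $(0,a]$ we have $F_a=t^2/(2a)$, so $G/t^2$ is nonincreasing. On $[a,\infty)$ we have $F_a'=1$, so $G$ is nonincreasing. Thus once $G$ is negative it stays negative.

If $G$ is never negative, then (\ref{eq_zero}) forces $G=0$ and $\Gamma_\infty=\Gamma_a$. Otherwise let $t_0=\inf\{t:G(t)<0\}$. Then $(t^2-t_0^2)G(t)\le0$ for all $t\ge0$, and (\ref{eq_zero}) gives
\[
\Gamma_\infty-\Gamma_a=2\int_0^\infty(t^2-t_0^2)\,t\phi(t)G(t)\,dt\le0 .
\]
By the definition of $v_*$, we have $\Gamma_a\le2\sqrt{Q_a(1-Q_a)/v_*}$. This proves (\ref{eq_goal}).

\end{document}
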